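# Learnability of Label Prediction Models in Continuous Weak Features Learning, with Applications to Missing, Noisy and Interval Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak features learning (WFL) predicts a label by composing a label prediction model with models that estimate poorly observed features. Existing theory treats missing, noisy and interval-valued features alike. We ask which label prediction models can be learned through which kinds of weak features, and we answer this in the realizable setting for all observation mechanisms with unimodal likelihoods. The answer is given by one integer, the *hidden depth* $\kappa$. It counts, on a logarithmic scale, the axis-parallel cuts that the label class makes below the resolution of the observations. For every label class of VC dimension $V$, the minimax risk has order $\min\{1,(V+\kappa)/n\}$, with no logarithmic factor. Here the number of features is fixed, and the worst case is taken over feature estimation classes of a fixed pseudo-dimension. Consequently, a real feature that is almost always missing supports every VC class. A feature with arbitrarily small Gaussian noise supports only the classes that read it through a bounded number of fixed bins. Sequential learning can be arbitrarily far from optimal.

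## 1. Introduction

Many useful features are recorded only imperfectly. A value may be absent, perturbed by measurement error, or replaced by an interval that contains it. Sugiyama and Uchida (2025a;b) call these weak features (WFs), and call the remaining inputs ordinary features (OFs). In weak features learning (WFL), *feature estimation models* $g$ recover the exact values of the WFs from the OFs. A *label prediction model* $f$ then predicts the label from these estimates and the OFs.

Their analysis of continuous WFL represents every kind of WF by the mean squared error of $g$. It concludes that learning $g$ first and $f$ second is consistent when the data are realizable and the exact values have finite precision. This leaves a basic question open: **which label prediction models can be learned through which kinds of WFs, and from how many examples?**

The mean squared error cannot decide this. A classifier may distinguish values that are arbitrarily close, and the composition of two simple classes may have infinite VC dimension. We show that the deciding factor is how many distinctions the label class draws among values that the observations cannot separate.

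Our contributions are as follows.

1. We define the hidden depth $\kappa$ of a label class relative to the observation mechanisms (Section 3.2). Each WF may have a different mechanism.

2. We determine the optimal rate for *every* label class (Section 4.2). With $k$ WFs and feature estimation classes of pseudo-dimension $P$, it is $(V+\kappa)/n$ for fixed $k$ and $P$. For a single label model it is $P\kappa/n$ for fixed $k$.

3. We characterize the label classes that are learnable with all feature estimation classes of finite pseudo-dimension (Sections 4.2 and 4.3). A special case is a preservation theorem: finite unions of boxes are the only sets that turn all such classes into VC classes.

4. We show that, at unlimited precision, noisy and interval WFs never make a pair of classes learnable unless the labels alone already do (Section 4.3).

5. We show that sequential learning can fail at every sample size on problems whose optimal rate is $1/n$ (Section 4.4).

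## 2. Related work

### 2.1. Review of VC Theory

Logarithms are to base two, and $c,C>0$ denote absolute constants that may change between occurrences. We make the usual measurability assumptions. The pseudo-dimension of a real-valued class is the VC dimension of the maps $(x,r)\mapsto 1[g(x)>r]$. We use four standard facts (Blumer et al., 1989; Devroye et al., 1996; Cover & Thomas, 2006).

**(F1)** A class of VC dimension at most $d$ has at most $\Phi_d(m)=\sum_{i\le d}\binom mi$ patterns on $m$ points. For $m\ge d\ge1$, $\Phi_d(m)\le(em/d)^d$.

**(F2)** Suppose a family of events has at most $\Pi$ patterns on any $m$ points. Then all its empirical frequencies on $m$ i.i.d. points are within $\epsilon$ of their probabilities, except with probability $8\Pi e^{-m\epsilon^2/32}$.

**(F3)** Let $\epsilon\le1/2$. With probability at least $1-\epsilon$, a sample of $Cd\epsilon^{-1}\log(1/\epsilon)$ points meets every set of mass greater than $\epsilon$ in a family of VC dimension at most $d$, where $d\ge1$.

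**(F4)** If random vectors $\theta,\hat\theta\in\{0,1\}^N$ differ in an expected fraction $\bar e$ of coordinates, then $H(\theta\mid\hat\theta)\le Nh_2(\bar e)$, where $h_2$ is the binary entropy.

### 2.2. Discrete and Continuous WFL

Sugiyama and Uchida bound the risk of $f$ in terms of the 0-1 error of $g$ for discrete WFs (2025a), and in terms of its mean squared error for continuous WFs (2025b). Their consistency theorems (2025b, Theorems 4.4 and 4.6) assume deterministic true functions $f^*$ and $g^*$ in the model classes, together with finite precision. We keep the first assumption, drop the second, and make the observation mechanism explicit.

### 2.3. Theoretical Analysis of Intermediate Supervision

WFs are a form of privileged information (Vapnik & Vashist, 2009), and WFL is close to concept bottleneck learning (Koh et al., 2020). The sharpest related results concern chain-of-thought supervision (Joshi et al., 2025; Altabaa et al., 2025; Hanneke et al., 2026), for which optimal rates are now known (Li, 2026; Altabaa et al., 2026). Doron-Arad et al. (2026) allow the intermediate tokens to be random. In these works the realized intermediate values are either seen exactly or not seen at all. We treat real values seen through a mechanism between these extremes.

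For composed classes, finite VC dimension is preserved when the intermediate values are binary (Alon et al., 2021). Uniform convergence is preserved by continuous outer functions (van der Vaart & Wellner, 2000). Fathollah Pour and Ashtiani (2022) control capacity by injecting noise into the predictor, whereas our noise affects only the training data. Dudley (1987) showed that the level sets of a class of finite pseudo-dimension need not form a VC class. Our lower bound builds on the chain of functions behind that example.

## 3. Formulation

### 3.1. WFL with Observation Mechanisms

There are $k$ WFs. The exact value of the $j$-th lies in an arbitrary set $\mathcal W_j\subseteq\mathbb R$, and $\mathcal W=\prod_j\mathcal W_j$. The OFs lie in $\mathcal X=\mathcal U\times\mathbb N$, and $u(x)$ denotes the first component of $x$. The second component is an OF that $g$ may use and $f$ does not. Only the lower bounds need it. We call the points of $\{u\}\times\mathbb N$ *copies* of $u$.

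The label class $\mathcal F$ consists of maps $\mathcal W\times\mathcal U\to\{0,1\}$ and has VC dimension $V$. We assume that some $f\in\mathcal F$ depends on the WFs. The feature estimation class is $\mathcal G=\prod_j\mathcal G_j$, where $\mathcal G_j$ consists of maps $\mathcal X\to\mathcal W_j$. Its pseudo-dimension is the largest of those of the $\mathcal G_j$. We write $(f\circ g)(x)=f(g(x),u(x))$.

A *mechanism* $K_j$ assigns a probability law $K_{j,w}$ to each $w\in\mathcal W_j$. Given an unknown distribution $\mu$ and target $(f^*,g^*)\in\mathcal F\times\mathcal G$, an example is generated by
$$X\sim\mu,\qquad Z_j\sim K_{j,g_j^*(X)}\ \text{ independently over } j,\qquad Y=h^*(X),\quad h^*=f^*\circ g^*.$$

The learner knows the classes and the mechanisms. From $n$ independent examples it outputs any $\hat h:\mathcal X\to\{0,1\}$, with risk $R(\hat h)=\mu(\hat h\ne h^*)$. For $\hat h=f\circ g$, this is the risk $R_{l,g}(f)$ of WFL under the 0-1 loss. Define
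$$\mathcal M_n(\mathcal F,\mathcal G)=\inf_{\hat h}\sup_{\mu,f^*,g^*}\mathbb E R(\hat h),\qquad \mathcal M_n^P(\mathcal F)=\sup_{\operatorname{Pdim}\mathcal G\le P}\mathcal M_n(\mathcal F,\mathcal G).$$
The pair $(\mathcal F,\mathcal G)$ is *learnable* if $\mathcal M_n(\mathcal F,\mathcal G)\to0$.

**Definition 3.1** (Unimodal mechanism). A mechanism is *unimodal* if its laws have densities $\varphi_w$ with respect to some measure $\nu$, and there is a measurable mode $\omega(z)\in[-\infty,\infty]$ such that $w\mapsto\varphi_w(z)$ is nondecreasing on $w\le\omega(z)$ and nonincreasing on $w\ge\omega(z)$.

The measure $\nu$ may be counting measure on an uncountable set. The definition covers values missing completely at random, additive noise with a unimodal density, uniformly placed intervals, rounding and censoring. All mechanisms below are unimodal.

### 3.2. Hidden Depth

Let $\Delta_j(a,b)$ be the total variation distance between $K_{j,a}$ and $K_{j,b}$. An *interval* is an order-convex subset of $\mathcal W_j$, possibly a single point, and a *box* is a product of intervals. An interval is *$t$-blurred* if $\Delta_j(a,b)\le1/t$ for all its points $a,b$. A box is $t$-blurred if all its sides are.

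**Definition 3.2** (Hidden depth). The *hidden depth* $\kappa(\mathcal F)$ is the least integer $t\ge1$ with the following property. For every $u\in\mathcal U$ and every $t$-blurred box, each side can be split into at most $2^t$ intervals so that every $f(\cdot,u)$, $f\in\mathcal F$, is constant on each cell of the resulting grid. If there is no such $t$, then $\kappa(\mathcal F)=\infty$.

The grid may depend on $u$ and on the box, but not on $f$. We write $\kappa=\kappa(\mathcal F)$ and $\kappa^\circ=\sup_{f\in\mathcal F}\kappa(\{f\})$, so that $\kappa^\circ\le\kappa$.

The definition balances two costs. It takes about $t$ observations to narrow a value down to a $t$-blurred interval, and about $t$ labels to choose among $2^t$ pieces of that interval.

## 4. Theoretical analysis

### 4.1. Construction of Analytical Tools

In the typical case each OF value is seen only once, so repeated measurements cannot be averaged. Our first tool therefore works with a single observation. The proof is in Appendix A.2.

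**Lemma 4.1.** *For every unimodal mechanism and integer $t\ge1$, there is a partition of the exact values into $t$-blurred intervals, called bins, and a map $L$ from observations to lists of at most $15t$ bins, such that for every $w$,*
$$\Pr_{Z\sim K_w}\big[\text{the bin of }w\text{ belongs to }L(Z)\big]\ge\frac1{4t}.$$

Every unimodal mechanism thus resembles missingness of the bin, except that the learner is not told which lists are correct. We enumerate the possibilities that $\mathcal G$ allows and let the labels choose among them. Enumeration followed by validation is a familiar device (Hopkins et al., 2022; Doron-Arad et al., 2026). Here it gives the next lemma, proved in Appendix A.3.

**Lemma 4.2.** *Let $V,\kappa<\infty$, $\operatorname{Pdim}\mathcal G\le P$ with $P\ge1$, and $D=V+kP\kappa\log(2k)$. For every $\eta\in(0,1/2)$, some rule maps at most $CD\eta^{-3}$ examples to a set $\mathcal V\subseteq\mathcal F\circ\mathcal G$ with the following property. For every $\mu$ and every target, with probability at least $1-\eta$, we have $h^*\in\mathcal V$ and $R(h)\le\eta$ for all $h\in\mathcal V$.*

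The last tool improves the dependence on accuracy to the optimal one. It adapts the filtering of Schapire (1990) and the recursive votes of Simon (2015) and Hanneke (2016). Hanneke's theorem does not apply directly, because $\mathcal F\circ\mathcal G$ may have infinite VC dimension. The proof is in Appendix A.4.

**Lemma 4.3.** *If the conclusion of Lemma 4.2 holds for a number $D\ge1$, then $\mathcal M_n(\mathcal F,\mathcal G)\le CD/n$.*

### 4.2. Analysis of the Minimax Risk

Our main result is the following. The proof is in Appendix A.5.

**Theorem 4.4.** *For every label class, all unimodal mechanisms, and all $n,P\ge1$,*
$$c\min\Big\{1,\frac{V+\kappa+P\kappa^\circ}{kn}\Big\}\le\mathcal M_n^P(\mathcal F)\le C\min\Big\{1,\frac{V+kP\kappa\log(2k)}{n}\Big\}.\tag{4.1}$$
*In particular:*

- *for fixed $k$ and $P$, $\ \mathcal M_n^P(\mathcal F)\asymp\min\{1,(V+\kappa)/n\}$;*
- *for fixed $k$ and a single model $f$, $\ \mathcal M_n^P(\{f\})\asymp\min\{1,P\kappa/n\}$.*

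The constants do not depend on the label class, the mechanisms or the precision. The theorem yields a characterization of learnability, proved in Appendix A.6.

**Corollary 4.5.** *The pair $(\mathcal F,\mathcal G)$ is learnable for every $\mathcal G$ of finite pseudo-dimension if and only if $V<\infty$ and $\kappa<\infty$.*

### 4.3. Analysis of Unlimited Precision

Call a mechanism on $[0,1]$ *smooth* if $w\mapsto K_w$ is continuous in total variation. Gaussian noise and uniformly placed intervals are smooth. Missingness is not. The next result is also proved in Appendix A.6.

**Corollary 4.6.**

*(i) Let every $\mathcal W_j=[0,1]$. Suppose each WF is either smooth or missing completely at random with positive observation probability. Then $\kappa<\infty$ if and only if there is an $N$ with the following property. Whenever $u$ and the exact values of the missing-type WFs are fixed, all $f\in\mathcal F$ are constant on the cells of a common grid with at most $N$ intervals in each smooth coordinate.*

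*(ii) Let $A\subseteq\mathbb R^k$. The sets $\{x:(g_1(x),\dots,g_k(x))\in A\}$, $g_j\in\mathcal G_j$, form a VC class for all $\mathcal G_1,\dots,\mathcal G_k$ of finite pseudo-dimension if and only if $A$ is a finite union of boxes.*

If all WFs are of missing type, the condition in (i) is vacuous, so every VC class is supported. With one smooth WF, even the class of thresholds on that WF is not supported.

For smooth mechanisms, the obstruction holds for each pair of classes and not only in the worst case. The proof is in Appendix A.7.

**Theorem 4.7.** *Suppose all mechanisms are smooth and $\mathcal G$ has finite pseudo-dimension. If $\mathcal F\circ\mathcal G$ has infinite VC dimension, then $\mathcal M_n(\mathcal F,\mathcal G)\ge1/2$ for all $n$. Hence the pair is learnable with the WFs if and only if it is learnable without them.*

### 4.4. Analysis of Sequential Learning

A *sequential learner* first chooses a function $\hat g$ without using the labels. It then outputs $\hat f\circ\hat g$, where $\hat f\in\mathcal F$ may depend on all the data.

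Let $\tau$ be the supremum of $1/\Delta_j(a,a')$ over all $j,a,a'$ such that some $f\in\mathcal F$ changes value when $w_j$ alone moves from $a$ to $a'$. The following bound is proved in Appendix A.8.

**Theorem 4.8.** *Let $P\ge\max\{1,32V\}$ and $0<\tau'<\tau$. There is a class $\mathcal G$ of pseudo-dimension at most $P$ on which, for every $n$, every sequential learner has worst-case expected risk at least*
$$\frac1{10}\min\Big\{1,\frac{P\tau'}{4n}\Big\}.$$

Sequential learning pays for the hardest single cut, whereas optimal learning pays for the logarithm of the number of hidden cuts. If some $f$ depends on a smooth WF, repeated bisection shows that $\tau=\infty$.

## 5. Examples

Take two WFs with values in $\{1/q,2/q,\dots,1\}$, where $q\ge2$. We write $q=\infty$ for $[0,1]$. A *missing* WF is observed with probability $p$. A *noisy* WF is observed with Gaussian noise of standard deviation $\sigma\le1$, or as a uniformly placed interval of width $\sigma$. Put
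$$a=\min\{1/p,\ \log q\},\qquad b=\log(2+q\sigma).$$
The hidden depth has the following order.

| Label class | Both missing | $w_1$ noisy, $w_2$ missing | Both noisy |
|---|---|---|---|
| the model $1[w_1>1/2]$ | $1$ | $1$ | $1$ |
| the model $1[w_1>w_2]$ | $a$ | $\min\{a,b\}$ | $b$ |
| all thresholds $1[w_1>\beta]$ | $a$ | $b$ | $b$ |

To verify the table, let $N_j(t)$ be the largest size of a $t$-blurred interval. For a missing WF it is $q$ when $t\le1/p$, and $1$ otherwise. For a noisy WF it has order $1+q\sigma/t$ when $t\ge2$. On the worst box, the three rows need respectively at most $2$ intervals per side, between $\min_jN_j(t)$ and $\min_jN_j(t)+1$, and exactly $N_1(t)$.

The cost of missingness stays bounded as the precision grows, while the cost of noise grows with the number of digits below the noise level. The second row shows that the costs cannot be assigned feature by feature. A noisy WF is cheap if it is only compared with a missing one.

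In the first row the optimal rate is $\min\{1,P/n\}$ at every precision. If $w_1$ is noisy, however, Theorem 4.8 gives sequential risk at least $c\min\{1,Pq\sigma/n\}$. The finite-precision assumption of Sugiyama and Uchida (2025b) therefore hides a sample cost that is exponential in the number of digits.

## 6. Conclusion

We determined which label prediction models can be learned through unimodal weak features. For a fixed number of features and a fixed pseudo-dimension, the VC dimension and the hidden depth give the optimal rate up to constants. Missingness and noise, which an analysis by mean squared error treats alike, support different families of label models. Reaching the optimal rate can require the labels to take part in estimating the features.

## A. Proofs

### A.1. Preliminaries

Fix a unimodal mechanism and omit $j$. Let $a\le w\le b$. Then $\varphi_w\ge\varphi_a$ wherever $\omega\ge w$, and $\varphi_w\ge\varphi_b$ wherever $\omega\le w$. Hence
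$$\varphi_w\ge\min(\varphi_a,\varphi_b).\tag{A.1}$$
Since $\Delta(a,b)=1-\int\min(\varphi_a,\varphi_b)\,d\nu$, it follows that
$$\Delta(a',b')\le\Delta(a,b)\qquad\text{whenever } a\le a'\le b'\le b.\tag{A.2}$$

By (A.1), an observation of any $w\in[a,b]$ can be generated using a coin that is independent of $w$. With probability $1-\Delta(a,b)$, draw from the law proportional to $\min(\varphi_a,\varphi_b)$, which does not depend on $w$. Otherwise draw from the remainder of $K_w$, and call the observation *revealing*.

The next count is a version of the one in Haussler and Long (1995).

**Lemma A.1.** *Attach at most $M$ disjoint intervals to each of $x_1,\dots,x_m$. Let the trace of $g$ record, for each $i$, which of them contains $g(x_i)$, if any. A class of pseudo-dimension at most $P$ has at most $\Phi_P(2mM)$ traces.*

*Proof.* It suffices to treat finite subclasses. On a finite subclass, membership of $g(x_i)$ in an interval is determined by two bits of the form $1[g(x_i)>r]$. Apply (F1) to these at most $2mM$ bits. ∎

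### A.2. Proof of Lemma 4.1

Put $\delta=1/(2t)$. Call a set *separated* if any two distinct elements have $\Delta>\delta$.

**The bins.** Take a maximal separated set $S$. For each $w$, choose $\pi(w)\in S$ with $\Delta(\pi(w),w)\le\delta$, taking $\pi(w)\le w$ whenever possible. Note that $\pi$ fixes $S$.

We claim that $\pi$ is nondecreasing. Suppose that $a<b$ and $v=\pi(b)<v'=\pi(a)$. If $b\ge v'$ or $a\le v$, then (A.2) gives $\Delta(v,v')\le\delta$, which is impossible. So $v<a<b<v'$, and $\Delta(v,a)\le\Delta(v,b)\le\delta$. This forces $\pi(a)\le a$, a contradiction.

The fibres of $\pi$ are therefore intervals. They have diameter at most $2\delta=1/t$, and we take them as the bins.

**The lists.** Let $U_w=\{v>w:\Delta(w,v)>\delta\}$ and
$$\psi_w=\inf_{v\in U_w}(\varphi_w-\varphi_v)_+,$$
with $\psi_w=\varphi_w$ if $U_w$ is empty. By (A.1), $(\varphi_w-\varphi_v)_+$ is nondecreasing in $v>w$. The infimum is thus a monotone limit along a sequence in $U_w$, and $\int\psi_w\,d\nu\ge\delta$. If $\psi_w(z)>0$, unimodality gives $\omega(z)<v$ for all $v\in U_w$.

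Let $\omega_w$ be a median of $\omega$ under the law proportional to $\psi_w$. Say that $z$ *nominates* $w$ if $\omega(z)\ge\omega_w$ and $\omega(z)<v$ for all $v\in U_w$. Let $L(z)$ consist of the bins that contain a nominated value. As $\psi_w\le\varphi_w$,
$$K_w(Z\text{ nominates }w)\ge\int_{\omega\ge\omega_w}\psi_w\,d\nu\ge\frac\delta2=\frac1{4t}.$$

**The list size.** Suppose that $z_0$ nominates separated values $w_1<\dots<w_N$, where $N\ge2$, and put $y=\omega(z_0)$. Since $w_2\in U_{w_1}$, we have $y<w_2$.

On $\{\omega\le y\}$, the sequence $\varphi_{w_2},\dots,\varphi_{w_N}$ is therefore nonincreasing. There we have $\psi_{w_i}\le\varphi_{w_i}-\varphi_{w_{i+1}}$ for $2\le i<N$, and $\psi_{w_N}\le\varphi_{w_N}$. Also $\omega_{w_i}\le y$ for every $i$. Telescoping gives
$$(N-1)\frac\delta2\le\sum_{i=2}^N\int_{\omega\le y}\psi_{w_i}\,d\nu\le\int\varphi_{w_2}\,d\nu=1.$$
Hence $N\le1+4t$.

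Finally, take nominated values $w'_1<w'_2<\cdots$ from finitely many distinct bins. Then $w'_i<\pi(w'_{i+1})<\pi(w'_{i+2})<w'_{i+3}$, so every third value forms a separated set by (A.2). Thus $|L(z_0)|\le3(1+4t)\le15t$. ∎

### A.3. Proof of Lemma 4.2

Apply Lemma 4.1 to each WF with $t=\kappa$. Put $\epsilon=\eta/(4k)$, and take two samples of size $m=\lceil C_0D\eta^{-3}\rceil$, where $C_0$ is a large absolute constant.

**First sample.** For each $j$, attach the bins $L_j(Z_{ij})$ to $X_i$. Let $\mathcal L_j\subseteq\mathcal G_j$ contain one representative of each trace. By Lemma A.1, $|\mathcal L_j|\le\Phi_P(30tm)$. Let $\tilde g_j^*$ be the representative of the trace of $g_j^*$.

Call example $i$ a hit if its list contains the bin of $g_j^*(X_i)$. Given $X_i$, this has probability at least $1/(4t)$. For the analysis, discard hits at random to make it exactly $1/(4t)$. The retained inputs are then i.i.d. from $\mu$, and their number is binomial with mean $m/(4t)$. By Chernoff's bound, there are at least $CP\epsilon^{-1}\log(1/\epsilon)$ of them, except with probability $\epsilon$.

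Consider the sets on which $g_j$ and $g_j^*$ lie in different bins, for $g_j\in\mathcal G_j$. By Lemma A.1 they have at most $\Phi_P(2N)$ patterns on $N$ points. Their VC dimension is below $5P$, because $(10e)^P<2^{5P}$. The set belonging to $\tilde g_j^*$ contains no hit. By (F3), its mass is at most $\epsilon$, except with a further probability $\epsilon$.

A union bound over $j$ shows that, with probability at least $1-\eta/2$,
$$\mu\big(\tilde g^*_j\text{ and }g^*_j\text{ lie in different bins for some }j\big)\le\eta/4.\tag{A.3}$$

**Second sample.** Condition on the first sample. For $f\in\mathcal F$, $g\in\mathcal G$ and $\tilde g\in\prod_j\mathcal L_j$, let $A_{f,g,\tilde g}$ be the event that $(f\circ g)(X)\ne Y$, or that $g_j(X)$ and $\tilde g_j(X)$ lie in different bins for some $j$. Define
$$\mathcal V=\{f\circ g:\ A_{f,g,\tilde g}\text{ has empirical frequency at most }\eta/2\text{ for some }\tilde g\}.$$

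We count the patterns of these events on $m$ points $(x_i,y_i)$. Fix $\tilde g$. The bins of $\tilde g(x_i)$ form a $t$-blurred box. Equip it with the grid of Definition 3.2 for $u(x_i)$. Each $g_j$ has at most $\Phi_P(2^{t+1}m)$ traces on the grid intervals.

These traces determine which $g(x_i)$ lie in their boxes, and in which cells. Every $f$ is constant on each cell, so for given traces $\mathcal F$ contributes at most $\Phi_V(m)$ patterns. The total number $\Pi$ satisfies
$$\log\Pi\le\log\Phi_V(m)+k\log\Phi_P(2^{t+1}m)+k\log\Phi_P(30tm)\le CD\log(2+m/D).$$
The last step uses (F1), together with $V\log(D/V)\le D$ and $kP\log(D/P)\le kP\log k+D$.

For large $C_0$, (F2) shows that all empirical frequencies are within $\eta/4$ of their probabilities, except with probability $\eta/2$. Every $h\in\mathcal V$ then has risk at most $3\eta/4$. If (A.3) also holds, the event $A_{f^*,g^*,\tilde g^*}$ shows that $h^*\in\mathcal V$. ∎

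### A.4. Proof of Lemma 4.3

Write $\mathcal H=\mathcal F\circ\mathcal G$, and let $m(\eta)\le CD\eta^{-3}$ be the sample size of the given rule. We first reach risk $\epsilon\in(0,1)$ with probability at least $1/2$. For $d\ge0$, set
$$\epsilon_d=2^{d^2}\epsilon,\qquad \gamma_d=\tfrac14+2^{-d-3},\qquad r_d=6d+25,\qquad T_d=r_0\cdots r_d,$$
$$\rho_d=\frac{\epsilon_d}{8r_d},\qquad \eta_d=\frac{2^{-2d-4}}{r_d^2T_d}.$$
These choices give $\eta_dr_d\epsilon_{d+1}\le\rho_d$.

For a distribution $Q$ on $\mathcal H$, let $e_Q(x)=Q\{h:h(x)\ne h^*(x)\}$. On a training example, $e_Q(X)$ can be computed from $(X,Y)$.

**Filter$(d,E)$.** Draw $\lceil m(\eta_d)/(\eta_d\rho_d)\rceil$ fresh examples. If at least $m(\eta_d)$ of them have $X\in E$, apply the rule with parameter $\eta_d$ to the first $m(\eta_d)$ of those. Otherwise return $\mathcal H$.

The call *succeeds* if its output contains $h^*$ and every member $h$ satisfies
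$$\mu(E\cap\{h\ne h^*\})\le\max\{\eta_d\,\mu(E),\ \rho_d\}.$$

Examples conditioned on $X\in E$ follow our model with the same target and marginal $\mu(\cdot\mid E)$. So the rule fails with probability at most $\eta_d$. If $\mu(E)>\rho_d$, Markov's inequality for the waiting time shows that too few examples arrive with probability at most $\eta_d$. If $\mu(E)\le\rho_d$, returning $\mathcal H$ is a success. Thus, given the past, a call fails with probability at most $2\eta_d$.

**Vote$(d,\mathcal V)$.** If $\epsilon_d\ge1$, return a point mass in $\mathcal V$, or in $\mathcal H$ if $\mathcal V$ is empty. Otherwise, for $i=1,\dots,r$ with $r=r_d$, compute
$$E_i=\bigcup_{i'<i}\{e_{Q_{i'}}>\gamma_{d+1}\},\qquad Q_i=\mathrm{Vote}\big(d+1,\ \mathcal V\cap\mathrm{Filter}(d,E_i)\big).$$
Return $Q=\sum_i\lambda_iQ_i$, where $\lambda_i=\frac18(\frac78)^{i-1}$ for $i<r$ and $\lambda_r=(\frac78)^{r-1}$. Since $(\frac78)^6<\frac12$, we have $\lambda_r\le2^{-d-4}=\gamma_d-\gamma_{d+1}$.

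**Correctness.** Run Vote$(0,\mathcal H)$. It makes at most $T_d$ calls to Filter at depth $d$. All calls therefore succeed with probability at least $1-\sum_d2\eta_dT_d>1/2$.

Assume this event. Every set $\mathcal V$ then contains $h^*$, and Vote$(d,\mathcal V)$ is supported on $\mathcal V$. We prove by downward induction that its output satisfies
$$\mu(e_Q>\gamma_d)\le\epsilon_d.\tag{A.4}$$

This is trivial when $\epsilon_d\ge1$. Otherwise the induction hypothesis gives $\mu(E_i)\le r\epsilon_{d+1}$. Every hypothesis in the support of $Q_i$ thus errs on mass at most $\rho_d$ within $E_i$. By Markov's inequality, the set
$$B=\bigcup_i\big(E_i\cap\{e_{Q_i}>1/8\}\big)$$
has mass at most $8r\rho_d=\epsilon_d$. Take $x\notin B$. There are two cases.

- If $e_{Q_i}(x)\le\gamma_{d+1}$ for all $i<r$, then $e_Q(x)\le\gamma_{d+1}+\lambda_r\le\gamma_d$.
- Otherwise let $i<r$ be the first index at which this fails. For all $i'>i$ we have $x\in E_{i'}$, so $e_{Q_{i'}}(x)\le1/8$. The indices from $i$ onwards have total weight $s=(\frac78)^{i-1}$, and $\lambda_i=s/8$. Hence $e_Q(x)\le(1-s)\gamma_{d+1}+s/8+s/8\le\gamma_{d+1}$.

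This proves (A.4). As $\gamma_0<1/2$, the majority vote of the final $Q$ has risk at most $\epsilon$.

**Sample size.** The number of examples used is at most
$$\frac{CD}{\epsilon}\sum_{d\ge0}T_d\,r_d\,\eta_d^{-4}\,2^{-d^2}\le\frac{C_1D}{\epsilon}$$
for an absolute constant $C_1\ge1$, because $\log(T_dr_d\eta_d^{-4})=O((d+1)\log(d+2))$. So, for every $s\ge0$, $s$ examples give risk at most $2C_1D/(s+1)$ with probability at least $1/2$.

**Expected risk.** For each $i\ge1$, run this learner on a separate sample of size $\lfloor n/(4i^2)\rfloor$, obtaining $h_i$. There remain $v\ge n/2$ examples. Let $N_i$ be the number of mistakes of $h_i$ on them, and choose $\hat\imath$ to minimize $N_i+i$.

Given the $h_i$, we have $\mathbb E e^{-N_i}\le e^{-vR(h_i)/2}$. Therefore
$$\mathbb E\exp\big(vR(h_{\hat\imath})/2-N_{\hat\imath}-\hat\imath\big)\le\sum_{i\ge1}e^{-i}<1.$$
Jensen's inequality now gives $\mathbb ER(h_{\hat\imath})\le2\min_i\{R(h_i)+i/v\}$, still given the $h_i$.

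Let $I$ be the first index with $R(h_I)\le8C_1DI^2/n$. By independence, $\Pr(I>i)\le2^{-i}$. Taking $i=I$ and averaging gives expected risk at most $CD/n$. ∎

### A.5. Proof of Theorem 4.4

The upper bound follows from Lemmas 4.2 and 4.3. For the lower bound it suffices to treat the three terms separately.

**The term $\kappa$.** Take an integer $t$ with $0\le t<\kappa$. There are a value $u$ and a $t$-blurred box $B$ that admits no grid with at most $2^t$ intervals per side. For $t=0$ we take $B=\mathcal W$ and use that some $f$ depends on the WFs.

Define the *type* of $a\in B_j$ to be the function $(f,w_{-j})\mapsto f(a,w_{-j},u)$ on $\mathcal F\times\prod_{l\ne j}B_l$. Split each side into its maximal intervals of constant type. By changing one coordinate at a time, we see that every $f(\cdot,u)$ is constant on the resulting cells. So some side $j$ has more than $2^t$ such intervals.

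Pick points in $2^t+1$ of these intervals. The type is not constant between consecutive points. We thus obtain $2^t$ pairs
$$a_1<a_1'\le a_2<a_2'\le\cdots$$
in $B_j$, with witnesses $f_r\in\mathcal F$ and $w^r\in\prod_{l\ne j}B_l$ such that $f_r(a_r,w^r,u)\ne f_r(a'_r,w^r,u)$.

Fix $w^0\in\mathcal W$ and put $N=\max\{t,1\}$. Keep $2^{N-1}$ pairs whose witnesses share the same value $f_r(w^0,u)$, and index them by $\{0,1\}^{N-1}$. Take a *block* $x_1,\dots,x_N$ of copies of $u$, and one more copy $x_0$.

For $\theta\in\{0,1\}^N$, let $r$ be the pair indexed by the first $N-1$ bits of $\theta$. The target for $\theta$ is $(f_r,g_\theta)$. Here $g_\theta(x_i)$ is whichever of $(a_r,w^r)$ and $(a'_r,w^r)$ gives the label $\theta_i$, and $g_\theta=w^0$ outside the block.

In each coordinate these functions form a pointwise chain. In coordinate $j$, different pairs are ordered, and two functions using the same pair differ only at $x_N$. In the other coordinates, the functions are constant on the block. Each coordinate class therefore has pseudo-dimension at most one.

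Draw $\theta$ uniformly. Give each block point mass $\alpha=\min\{1/N,1/(4kn)\}$, and give the remaining mass to $x_0$. By Appendix A.1, an example in the block has some revealing observation with probability at most $k/N$. This bound is trivial for $t=0$.

For a fixed $i$, the probability that $x_i$ is sampled, or that some observation in the block is revealing, is at most $n\alpha(1+k)\le1/2$. On the complementary event, the data are independent of $\theta_i$. Every learner thus errs at $x_i$ with probability at least $1/4$, and has Bayes risk at least $N\alpha/4$. Taking $t=\kappa-1$, or $t\to\infty$ if $\kappa=\infty$, gives
$$\mathcal M_n^P(\mathcal F)\ge\frac14\min\Big\{1,\frac{\kappa}{8kn}\Big\}.$$

**The term $P\kappa^\circ$.** Apply the same construction to $\{f\}$, for any $f\in\mathcal F$ that depends on the WFs. All witnesses now equal $f$, so we can use $P$ disjoint blocks with independent parameters. A product of $P$ chains has pseudo-dimension at most $P$, since no two points of one block can be shattered. With $\alpha=\min\{1/(PN),1/(4kn)\}$, the same argument gives $\frac14\min\{1,P\kappa(\{f\})/(8kn)\}$. Take the supremum over $f$.

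**The term $V$.** This is the argument of Ehrenfeucht et al. (1989). Since $\kappa\ge1$, we may assume $V\ge2$. Take $d\ge2$ shattered points $(w^i,u^i)$. Let $\mathcal G$ consist of one function that sends distinct copies of the $u^i$ to the $w^i$.

Give $d-1$ of these copies independent uniform labels and mass $\min\{1/(d-1),1/(2n)\}$ each. Give the last copy a fixed label and the remaining mass. Each of the first $d-1$ is unseen with probability at least $1/2$. The Bayes risk is therefore at least $\frac14\min\{1,(d-1)/(2n)\}$. Let $d$ increase to $V$. ∎

### A.6. Proofs of Corollaries 4.5 and 4.6

**Corollary 4.5.** Sufficiency follows from (4.1). If $V=\infty$, a single function $g$ can realize shattered sets of every size on disjoint copies, and the pair $(\mathcal F,\{g\})$ is not learnable.

If $\kappa=\infty$, place the first construction of Appendix A.5 on disjoint blocks, one for each $t$, with a common $w^0$. Let $\mathcal G_j$ be the union of the resulting coordinate classes. Each member differs from $w_j^0$ on at most one block, so a shattered set lies within one block. There the class is a chain together with one more function, which gives at most five patterns on three points. Hence $\operatorname{Pdim}\mathcal G\le2$, while $\mathcal M_n(\mathcal F,\mathcal G)\ge1/4$ for all $n$.

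**Corollary 4.6(i).** Let $t$ exceed the reciprocal of every observation probability. Then $t$-blurred intervals of missing-type WFs are single points. If also $2^t\ge N$, the stated grids show that $\kappa\le t$.

Conversely, let $\kappa<\infty$. By uniform continuity, each smooth coordinate splits into finitely many $\kappa$-blurred intervals. Fix $u$ and the other coordinates, and superimpose the grids of the finitely many resulting boxes. This gives a grid whose size is bounded independently of the fixed values.

**Corollary 4.6(ii).** We may assume $A\ne\emptyset,\mathbb R^k$. Take $\mathcal F=\{1_A\}$, let $\mathcal U$ be a point, and use mechanisms that do not depend on $w$. All boxes are then blurred, so $\kappa<\infty$ exactly when $A$ is a finite union of boxes. Learnability is now equivalent to finite VC dimension of $\mathcal F\circ\mathcal G$ (Blumer et al., 1989). Infinite VC dimension is always witnessed on a countable domain, so Corollary 4.5 gives the claim. ∎

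### A.7. Proof of Theorem 4.7

Fix $n$ and $\eta>0$. Split $[0,1]$ into finitely many intervals on which every $\Delta_j$ is at most $\eta/(kn)$. Take $N$ points shattered by $\mathcal F\circ\mathcal G$, and choose one target for each labeling.

By Lemma A.1, the targets have only polynomially many joint traces on these intervals as $N$ grows. So some set $\Theta$ of $2^{N-O(\log N)}$ labelings shares one trace. Let $\mu$ be uniform on the $N$ points, and let $\theta$ be uniform on $\Theta$.

Generate the WFs from one fixed member of $\Theta$ instead of from the target. This changes the law of the sample by at most $\eta$ in total variation. The modified sample depends on $\theta$ only through $n$ labels. Every predicted labeling $\hat\theta$ then satisfies $H(\theta\mid\hat\theta)\ge N-O(\log N)-n$.

By (F4), its expected error tends to $1/2$ as $N\to\infty$, uniformly over learners. Hence $\mathcal M_n(\mathcal F,\mathcal G)\ge1/2-\eta$ for every $\eta>0$. If instead $\mathcal F\circ\mathcal G$ has finite VC dimension, it is learnable from the labels alone. ∎

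### A.8. Proof of Theorem 4.8

Choose $f,u,w_{-j},a,a'$ with $f(a,w_{-j},u)\ne f(a',w_{-j},u)$ and $\Delta_j(a,a')\le1/\tau'$. Let $\mathcal G_j$ contain all functions that take values in $\{a,a'\}$ on $P$ fixed copies of $u$ and equal $a$ elsewhere. Fix the other coordinates at $w_{-j}$.

Take $f^*=f$ and a uniformly random $g^*$. The labels $\theta\in\{0,1\}^P$ of the copies are then uniform. Give each copy mass $\alpha=\min\{1/P,\tau'/(4n)\}$, and put the remaining mass on one further point.

By Appendix A.1, each copy receives a revealing observation with probability at most $n\alpha/\tau'\le1/4$. Let $T$ consist of the OFs, the WFs and the learner's randomness. Unrevealed bits remain independent and uniform given $T$, the coins and the revealed bits. Hence $H(\theta\mid T)\ge3P/4$.

The function $\hat g$ is determined by $T$. Given $T$, the predicted labeling $\hat\theta$ therefore takes at most $\Phi_V(P)$ values. As $P\ge32V$, this is at most $(32e)^{P/32}\le2^{P/4}$. Thus $H(\theta\mid\hat\theta)\ge P/2$.

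Since $h_2(1/10)<1/2$, (F4) shows that the expected fraction of wrong labels is at least $1/10$. The Bayes risk is at least $P\alpha/10$. ∎

## B. Limitation

The analysis assumes binary labels, realizability and known mechanisms. Theorem 4.4 takes the worst case over feature estimation classes, so a particular class can be easier. Its two bounds do not match in $k$, and they need not match in $P$ when $\kappa^\circ$ is much smaller than $\kappa$. The optimal learner is a weighted vote of composed models with a large absolute constant, and we make no claim of computational efficiency.

Unimodality cannot simply be dropped. Suppose a value among $q$ levels is reported inside a set that contains each other value independently with probability $1/2$. Distinct values then have $\Delta=1/2$, so Definition 3.2 gives $\kappa\le3$. Yet each observation carries at most one bit. For the class of thresholds, the targets of Appendix A.5 shatter about $\log q$ points, so by (F4) small constant risk requires $\Omega(\log q)$ examples. A characterization for each label class under such mechanisms remains open.
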